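\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\DeclareMathOperator{\Var}{Var}

\title[Sharp tail asymptotics for the REM]{On the exact tails of the free energy in the REM at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine both tails of the free energy in the random energy model (REM) up to a factor $1+o(1)$, for every fixed inverse temperature $\beta>0$ and on every scale beyond that of the typical fluctuations. The formula for the upper tail is explicit. The lower tail is given by a saddle point formula, whose exponent we evaluate to leading order. For $\beta\le\sqrt{\log 2/2}$ we deduce the exact ranges of the normal approximation and moderate deviation principles, including the critical case left open by Meiners and Reichenbachs.
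\end{abstract}

\maketitle

\section{Introduction}

Derrida's random energy model (REM) \cite{Der} is the spin glass in which all correlations between energy levels have been removed. Every configuration $\sigma\in\mathcal S_N=\{-1,+1\}^N$ is given the energy $-\sqrt N X_\sigma$, where the $X_\sigma$ are independent standard normal random variables. At inverse temperature $\beta>0$, the \emph{partition function} and the \emph{free energy} are
\[
Z_N:=\sum_{\sigma\in\mathcal S_N}e^{\beta\sqrt N X_\sigma},\qquad F_N(\beta):=\frac1N\log Z_N .
\]
We refer to \cite{Bov} for background. Throughout, $\beta$ is fixed and $\beta_c:=\sqrt{2\log2}$, so that $\beta_c/2=\sqrt{\log2/2}$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bP:=1-\Phi$. The symbol $\sim$ means that a ratio tends to $1$ as $N\to\infty$, and $\asymp$ that it stays bounded away from $0$ and $\infty$.

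Convergence of the free energy was established by Olivieri and Picco.

\begin{theorem}[\cite{OliPic}]\label{LLN}
Almost surely, $F_N(\beta)\to F(\beta)$, where $F(\beta)=\beta^2/2+\log2$ for $\beta\le\beta_c$ and $F(\beta)=\beta\beta_c$ for $\beta>\beta_c$.
\end{theorem}

Recall that real random variables $V_N$ obey a \emph{large deviation principle} (LDP) with speed $v_N\to\infty$ and lower semicontinuous rate function $I$ if $\limsup v_N^{-1}\log P(V_N\in A)\le-\inf_AI$ for closed $A$ and $\liminf v_N^{-1}\log P(V_N\in A)\ge-\inf_AI$ for open $A$. Fedrigo, Flandoli and Morandin treated deviations of order one.

\begin{theorem}[LDP, \cite{FedFlaMor}]\label{LDP}
$F_N(\beta)$ obeys the LDP with speed $N$. The rate function is infinite for $x<F(\beta)$, vanishes at $F(\beta)$, and equals $x^2/(2\beta^2)-\log2$ for $x>F(\beta)$.
\end{theorem}

Bovier, Kurkova and L\"owe found the limit laws of the fluctuations at all temperatures (see \cite{BenBogMol} for non-Gaussian energies). The limit is normal exactly when $\beta\le\beta_c/2$. Put $\vs^2:=1$ if $\beta<\beta_c/2$ and $\vs^2:=1/2$ if $\beta=\beta_c/2$.

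\begin{theorem}[CLT, \cite{BovKurLoe}]\label{CLT}
For $\beta\le\beta_c/2$,
\begin{equation}\label{W}
W_N:=e^{\frac N2(\log2-\beta^2)}\log\frac{Z_N}{\E Z_N}\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\vs^2).
\end{equation}
\end{theorem}

The scales between Theorems \ref{CLT} and \ref{LDP} were studied by Meiners and Reichenbachs. Their theorem is the starting point of this paper and, as far as we know, the best available result on these scales.

\begin{theorem}[Moderate deviations, \cite{MeiRei}]\label{MR}
Let $t_N\to\infty$. If $\beta<\beta_c/2$ and $t_N=o(\sqrt N)$, or if $\beta=\beta_c/2$ and $t_N=o(\sqrt{\log N})$, then $W_N/t_N$ obeys the LDP with speed $t_N^2$ and rate function $x^2/(2\vs^2)$. If $\beta<\beta_c/2$ and $\liminf t_N/\sqrt N>0$, then it obeys the LDP with every speed $o(N)$, and the rate function is infinite away from $0$.
\end{theorem}

Outside a narrow window, this theorem does not identify the size of the probabilities. The case $\beta=\beta_c/2$, $\liminf t_N/\sqrt{\log N}>0$ is posed as an open question at the end of \cite{MeiRei}, and $\beta>\beta_c/2$ is not treated there. Likewise, Theorem \ref{LDP} does not say how unlikely a small free energy is. We therefore ask for the probabilities themselves, for both tails, all $\beta$ and all scales.

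We first extend \eqref{W} to all temperatures. Let
\[
c_N:=\begin{cases}\sqrt N\big(\beta+\frac{\log2}{2\beta}\big)&\text{if }\beta\le\beta_c/2,\\ \bP^{-1}(2^{-N})&\text{if }\beta>\beta_c/2,\end{cases}
\qquad
m_N:=\begin{cases}\E Z_N&\text{if }\beta<\beta_c,\\ \Phi(c_N-\beta\sqrt N)\,\E Z_N&\text{if }\beta\ge\beta_c,\end{cases}
\]
and
\[
b_N:=e^{\beta\sqrt Nc_N},\qquad \eps_N:=\frac{b_N}{m_N},\qquad W_N:=\frac1{\eps_N}\log\frac{Z_N}{m_N}.
\]
For $\beta\le\beta_c/2$ we have $\eps_N=e^{-\frac N2(\log2-\beta^2)}$, so this agrees with \eqref{W}. The expected number of configurations whose weight alone accounts for the excess in the event $\{W_N>t\}$ is
\[
J_N(t):=2^N\,\bP\bigg(\frac{\log\big(m_N(e^{\eps_Nt}-1)\big)}{\beta\sqrt N}\bigg),\qquad t>0 .
\]
Our first main result places no restriction on the growth of $t_N$.

\begin{theorem}[Upper tail]\label{upper}
Let $t_N\to\infty$. Then
\[
P(W_N>t_N)\sim\begin{cases}\bP(t_N/\vs)+J_N(t_N)&\text{if }\beta\le\beta_c/2,\\ J_N(t_N)&\text{if }\beta>\beta_c/2.\end{cases}
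\]
\end{theorem}

For the lower tail, let $\Lambda_N(\theta):=\log\E e^{-\theta Z_N}$. Given $z\in(0,\E Z_N)$, let $\theta>0$ be the solution of $-\Lambda_N'(\theta)=z$ and put
\[
H_N(z):=-\Lambda_N(\theta)-\theta z=\sup_{\theta'\ge0}\big(-\Lambda_N(\theta')-\theta'z\big),\qquad B_N(z):=\theta\sqrt{\Lambda_N''(\theta)} .
\]
Further, define $w=w_N(z)\in\R$ by
\begin{equation}\label{defw}
\frac{\Phi(w-\beta\sqrt N)}{\Phi(w)}=\frac z{\E Z_N},\qquad\text{that is,}\qquad \E\big[Z_N\,\big|\,\max_\sigma X_\sigma\le w\big]=z .
\end{equation}
Finally, let $K(a):=1$ for $a\le0$ and $K(a):=\Gamma(2-a)^{1/(1-a)}$ for $0<a<2$, where $K(1):=e^{\Gamma'(1)}$ by continuity.

\begin{theorem}[Lower tail]\label{lower}
Let $\beta>0$, and let $z_N\in(0,\E Z_N)$ satisfy $P(Z_N\le z_N)\to0$. This covers the events $\{W_N\le-t_N\}$ for all $t_N\to\infty$.
\begin{enumerate}[(i)]
\item We have $B_N(z_N)\to\infty$ and
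\[
P(Z_N\le z_N)=\frac{e^{-H_N(z_N)}}{\sqrt{2\pi}\,B_N(z_N)}\Big(1+O\big(B_N(z_N)^{-2}\big)\Big).
\]
\item Write $w_N=w_N(z_N)$ and suppose that $w_N/(\beta\sqrt N)\to a\in[-\infty,\infty]$. Then
\[
-\log P(Z_N\le z_N)\sim H_N(z_N)\sim
\begin{cases}K(a)\,2^N\,|\log\Phi(w_N)|&\text{if }a<2,\\[1ex]
\dfrac{(\E Z_N-z_N)^2}{2^{N+1}e^{2\beta^2N}\,\Phi(w_N-2\beta\sqrt N)}&\text{if }a\ge2.\end{cases}
\]
\end{enumerate}
\end{theorem}

The limit $a$ always exists along subsequences, so (ii) covers every scale. We can now say exactly where the normal approximation ends. Let $\vs_N^2:=1-e^{-\beta^2N}=\Var(Z_N/b_N)$ if $\beta<\beta_c/2$, and $\vs_N^2:=1/2$ if $\beta=\beta_c/2$.

\begin{theorem}[Range of the normal approximation]\label{range}
Let $\beta\le\beta_c/2$ and $t_N\to\infty$.
\begin{enumerate}[(i)]
\item $P(W_N>t_N)\sim\bP(t_N/\vs)$ if and only if $t_N^2-\bar t_N^{\,2}\to-\infty$, where
\[
\bar t_N^{\,2}:=\begin{cases}\big(\beta-\frac{\log2}{2\beta}\big)^2N+\big(1+\frac{\log2}{2\beta^2}\big)\log N&\text{if }\beta<\beta_c/2,\\ \frac12\log N+\frac12\log\log N&\text{if }\beta=\beta_c/2.\end{cases}
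\]
\item Let $t_N^*:=2^{N/2}e^{-\beta^2N}$. If $\log(t_N/t_N^*)/(\beta\sqrt N)\to y\in[-\infty,\infty]$, then, with $1/0:=\infty$,
\[
\frac1{t_N^2}\log P(W_N\le-t_N)\to-\frac1{2\bP(y)} .
\]
\item $P(W_N\le-t_N)\sim\bP(t_N/\vs_N)$ if and only if $t_N=o(\tau_N)$, where
\[
\tau_N:=\begin{cases}2^{N/6}e^{-\beta^2N/2}&\text{if }\beta\le\beta_c/3,\\ N^{\beta/(2\beta_c)}e^{N(\beta_c/2-\beta)^2}&\text{if }\beta_c/3<\beta<\beta_c/2,\\ N^{1/4}(\log N)^{-1/2}&\text{if }\beta=\beta_c/2.\end{cases}
\]
\end{enumerate}
\end{theorem}

Two consequences complete Theorems \ref{MR} and \ref{LDP}. Put
\[
\gamma_N:=\frac N2\Big(\beta-\frac{\log2}{2\beta}\Big)^2+\frac12\log N .
\]

\begin{corollary}[Moderate deviations]\label{MDP}
Let $\beta\le\beta_c/2$ and $t_N\to\infty$.
\begin{enumerate}[(i)]
\item If $t_N^2/\gamma_N\to d\in[0,\infty)$, then $W_N/t_N$ obeys the LDP with speed $t_N^2$ and rate function
\[
I(x)=\begin{cases}x^2/(2\vs^2)&\text{if }x\le0,\\ \min\{x^2/(2\vs^2),\,1/d\}&\text{if }x>0.\end{cases}
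\]
\item If $t_N^2/\gamma_N\to\infty$ and $\eps_Nt_N=o(N)$, then $W_N/t_N$ obeys the LDP with speed $-\log J_N(t_N)$. The rate function is $I(x)=\infty$ for $x<0$, $I(0)=0$ and $I(x)=1$ for $x>0$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Lower large deviations]\label{LLD}
Let $\beta>0$ and $f<F(\beta)$. If $f>\log2$, put $a:=1-\sqrt{1-2(f-\log2)/\beta^2}\in(0,1)$. Then
\[
-\log P\big(F_N(\beta)\le f\big)\sim\begin{cases}
\dfrac{1-a}a\Big(\dfrac{\Gamma(1-a)}{\beta\sqrt{2\pi N}}\Big)^{1/(1-a)}\,2^Ne^{-a^2\beta^2N/2}&\text{if }f>\log2,\\[1.5ex]
2^N\log2&\text{if }f=\log2,\\[0.5ex]
2^NN\,(f-\log2)^2/(2\beta^2)&\text{if }f<\log2 .\end{cases}
\]
\end{corollary}

\begin{remark}
\mbox{}
\begin{itemize}
\item[1.] Theorem \ref{MR} follows from Theorems \ref{upper} and \ref{range}(ii). The condition $\eps_Nt_N=o(N)$ says that the deviation of $F_N(\beta)$ is $o(1)$, so Corollary \ref{MDP} answers the question of \cite{MeiRei}. For instance, at $\beta=\beta_c/2$ and $t_N=\sqrt{\log N}$ the rate is $x^2$ for $x\le 0$ and $\min\{x^2,1/2\}$ for $x>0$.
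\item[2.] For $\beta<\beta_c/2$, the narrow Gaussian window of \cite{MeiRei} is caused by the upper tail alone. The lower tail is Gaussian on an exponentially large range, whose length has a further transition at $\beta_c/3$.
\item[3.] By \eqref{defw}, one way to bring $Z_N$ down to $z_N$ is to forbid all values $X_\sigma>w_N$. This costs $2^N|\log\Phi(w_N)|$. Theorem \ref{lower} shows that this strategy is optimal to leading order for $a\le0$, while for $0<a<2$ the true cost is smaller by the factor $K(a)<1$.
\item[4.] For summands with a fixed law, formulas of the type ``normal tail plus one big jump'' go back to A.\,V.~Nagaev and Rozovskii; see \cite{Nag,Roz,DenDieShn}. Logarithmic results for triangular arrays with semiexponential tails are given in \cite{KleLagPet}. The saddle point approximation for the left tail of sums with a fixed lognormal law is studied in \cite{AsmJenRoj}. These results do not cover the REM, where the lognormal parameter $\beta\sqrt N$ diverges with the number of summands. In the physics literature, Gardner and Derrida \cite{GarDer} derived the shape of the upper tail of $\log Z_N$ from the moments of $Z_N$.
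\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{upper}}

We follow the classical scheme for heavy-tailed sums (cf.\ \cite{Nag,DenDieShn}) and split the event according to the size of the largest summand. Lemma \ref{L21} provides a bound of Fuk--Nagaev type. Lemma \ref{L22} shows that a summand which is not very small contributes only by producing the whole deviation. Lemma \ref{L23} treats the remaining event by Cram\'er's change of measure.

The following conventions hold in all proofs. We drop the index $N$, take $N$ large, and put
\[
n:=2^N,\qquad s:=\beta\sqrt N,\qquad\alpha:=\beta_c/\beta,\qquad\text{so that}\quad\log n=\alpha^2s^2/2 .
\]
The letter $C$ denotes positive constants that do not depend on $N$. To prove a limit relation it suffices to find, in every subsequence, a further subsequence along which it holds. We use this freely; all lemmata are valid along subsequences. Let $X$ be standard normal. We use the standard bounds
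\begin{equation}\label{mills}
x^+\le\frac{\varphi(x)}{\bP(x)}=-\frac{d}{dx}\log\bP(x)\le x^++1,\qquad x\in\R,
\end{equation}
and the following identities for $Y=e^{s(X-u)}$, obtained by completing the square:
\begin{equation}\label{square}
\E Y^j=e^{j^2s^2/2-jsu}=\frac{\varphi(u)}{\varphi(u-js)},\qquad \E[Y^j;Y\le y]=\E Y^j\;\Phi\Big(u-js+\frac{\log y}s\Big).
\end{equation}

Enumerate the $X_\sigma$ as $X_1,\dots,X_n$. Let $\eta_i:=e^{sX_i}/b$ and $\eta:=e^{sX}/b$, and set
\[
S:=\sum_{i=1}^n\eta_i-\frac mb,\qquad M:=\max_i\eta_i,\qquad S':=S-\eta_1,\qquad M':=\max_{i\ge2}\eta_i,
\]
\[
T(y):=nP(\eta>y)=n\bP\Big(c+\frac{\log y}s\Big).
\]
If $\alpha\ge2$, then $c/s=p:=1+\alpha^2/4$, $n\E\eta^2=1$ and $T(1)\asymp e^{-\gamma_N}$. If $\alpha<2$, then $c/s\to\alpha$ and $T(1)=1$. For $x\ge1$ let $k=k(x):=1+s^{-2}\log x$. Integrating \eqref{mills} gives
\begin{align}
T(y)&\le(y'/y)^{Ck}\,T(y')&&\text{for }0<y\le y'\le2x,\label{T1}\\
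T(y)&\le T(1)\exp\Big(-\frac cs\log y-\frac{(\log y)^2}{2s^2}\Big)&&\text{for }y\ge1,\label{T2}\\
T(y)&\sim T(1)\,y^{-c/s}&&\text{if }\log y=o(s).\label{T3}
\end{align}

\begin{lemma}\label{L21}
For $r>0$ and $h\ge1$,
\[
P(S>r,M\le h)\le Ce^{-r/h},\qquad P(S'>r,M'\le h)\le Ce^{-r/h},\qquad P(S'\le-r)\le Cr^{-2}.
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{mom}
n\E[\eta^2;\eta\le1]\le C,\qquad 0\le m/b-n\E[\eta;\eta\le1]\le C .
\end{equation}
Note that $n\varphi(c)\le(c+1)T(1)\le Cs$. The first bound is clear if $\alpha\ge2$. If $\alpha<2$, its left side is at most $n\varphi(c)/(2s-c)\le C$ by \eqref{square} and \eqref{mills}. The difference in the second bound vanishes if $\alpha\le1$. If $\alpha>1$, it equals $n\E[\eta;\eta>1]\le n\varphi(c)/(c-s)\le C$.

Since $e^y\le1+y+y^2$ on $[0,1]$, both $\E[e^{S/h};M\le h]$ and $\E[e^{S'/h};M'\le h]$ are at most
\begin{align*}
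e^{-m/(bh)}\big(\E e^{\eta\1\{\eta\le h\}/h}\big)^n&\le\exp\Big(\frac{n\E[\eta;\eta\le h]-m/b}h+\frac{n\E[\eta^2;\eta\le h]}{h^2}\Big)\\
&\le\exp\big(2T(1)+n\E[\eta^2;\eta\le1]\big)\le C .
\end{align*}
Markov's inequality gives the first two claims. For the third, note that $S'\ge\sum_{i\ge2}\eta_i\1\{\eta_i\le1\}-m/b$, and that the right side has bounded second moment by \eqref{mom}.
\end{proof}

\begin{lemma}\label{L22}
If $x=x_N\to\infty$, then $P(S>x,M>x^{-4})\sim T(x)$.
\end{lemma}

\begin{proof}
Let $\delta:=1/\log x$ and $h:=x/(\log x)^3$. Since $\delta k\to0$, \eqref{T1} gives $T((1\pm\delta)x)\sim T(x)$. Also $T(x)\to0$ by \eqref{T2}. The $n$ events
\[
\Big\{\eta_i>(1+\delta)x,\ \max_{j\ne i}\eta_j\le x,\ S-\eta_i>-\delta x\Big\}
\]
are disjoint, so Lemma \ref{L21} yields
\[
P(S>x,M>x^{-4})\ge T((1+\delta)x)\big(1-T(x)-C(\delta x)^{-2}\big)\sim T(x).
\]

For the upper bound we distinguish three ranges of $M$. First, $P(M>(1-\delta)x)\le T((1-\delta)x)\sim T(x)$. Second, by \eqref{T1} and Lemma \ref{L21},
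\[
P(S>x,\,x^{-4}<M\le h)\le T(x^{-4})P(S'>x-h,M'\le h)\le CT(x)e^{Ck\log x-(\log x)^3}.
\]
This is $o(T(x))$ because $k\le1+\log x$. Third, \eqref{T2} and Lemma \ref{L21} give
\[
P(S'>\delta x)\le T(\sqrt x)+Ce^{-\delta\sqrt x}\le Ce^{-(k\log x)/C}.
\]
Hence, by \eqref{T1},
\[
P(S>x,\,h<M\le(1-\delta)x)\le T(h)P(S'>\delta x)\le CT(x)e^{Ck\log\log x-(k\log x)/C}=o(T(x)).\qedhere
\]
\end{proof}

\begin{lemma}\label{L23}
If $x=x_N\to\infty$ and $T(x)\le e^{-\sqrt x}$, then $\alpha\ge2$ and
\[
P(S>x,M\le x^{-4})\sim\bP(x/\vs).
\]
\end{lemma}

\begin{proof}
Put $y:=x^{-4}$. By \eqref{T1}, $T(1)\le T(y)\le e^{-\sqrt x/2}$. This forces $\alpha\ge2$ and $x=O(\gamma_N^2)$. It also shows that $P(M\le y)\to1$, so we may condition on $\{M\le y\}$. The $\eta_i$ then remain independent and identically distributed, with values in $[0,y]$.

By the Cauchy--Schwarz inequality, $n\E[\eta;\eta>y]\le T(y)^{1/2}$. Thus the conditional mean of $S$ is $O(T(y)^{1/2})=o(1/x)$. By \eqref{square} and $n(\E\eta)^2=e^{-s^2}$, the conditional variance is
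\[
\frac{\Phi(c-2s+s^{-1}\log y)}{1-T(y)/n}+O(e^{-s^2})=\vs^2+o(x^{-2}).
\]
For the last step, use $c-2s\asymp s$ and $x=O(N^2)$ if $\alpha>2$, and $c=2s$ and $x=O((\log N)^2)$ if $\alpha=2$. So we have to estimate $P(S_0>\lambda)$, where $S_0$ is the standardized conditioned sum and $\lambda=x/\vs+o(1/x)$.

Each summand of $S_0$ lies in an interval of length $2y$. Hence $g(v):=\log\E e^{vS_0}$ satisfies $|g'''|\le2yg''$, which gives
\[
g''(\lambda)=1+O(x^{-3}),\qquad g'(\lambda)=\lambda+O(x^{-2}),\qquad g(\lambda)=\lambda^2/2+O(x^{-1}).
\]
Let $\E_\lambda$ denote expectation under the measure with density $e^{\lambda S_0-g(\lambda)}$. By the Berry--Esseen theorem, the distribution function of $S_0-\lambda$ under this measure is uniformly within $O(x^{-2})$ of $\Phi$. The function $v\mapsto e^{-\lambda v}\1\{v>0\}$ has total variation $2$. Therefore
\begin{align*}
P(S_0>\lambda)&=e^{g(\lambda)-\lambda^2}\,\E_\lambda\big[e^{-\lambda(S_0-\lambda)};S_0>\lambda\big]\\
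&=e^{-\lambda^2/2+o(1)}\big(e^{\lambda^2/2}\bP(\lambda)+O(x^{-2})\big)\sim\bP(\lambda)\sim\bP(x/\vs).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\xi(t):=(e^{\eps t}-1)/\eps$ and $x:=\xi(t)\ge t$. Then $\{W>t\}=\{S>x\}$ and $J(t)=T(x)$. If $T(x)>e^{-\sqrt x}$, then $P(S>x,M\le x^{-4})\le Ce^{-x}=o(T(x))$ by Lemma \ref{L21}. For $\alpha\ge2$ we then also have $\bP(x/\vs)=o(T(x))$. If $T(x)\le e^{-\sqrt x}$, Lemma \ref{L23} applies. In either case, Lemma \ref{L22} gives $P(S>x)\sim T(x)$ for $\alpha<2$, and $P(S>x)\sim\bP(x/\vs)+T(x)$ for $\alpha\ge2$.

It remains to replace $x$ by $t$ in the Gaussian term. Here $\eps$ is exponentially small in $N$. If $t\le N^2$, then $x-t=O(\eps t^2)=o(1/t)$, and so $\bP(x/\vs)\sim\bP(t/\vs)$. If $t>N^2$, then $\log x\le\log t+\eps t=o(t)$, and \eqref{T1} yields $-\log T(x)=O(N+(\log x)^2)=o(t^2)$. Hence
\begin{equation}\label{far}
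\bP(x/\vs)\le\bP(t/\vs)=o(J(t))\qquad\text{if }t>N^2,
\end{equation}
which completes the proof.
\end{proof}

\section{Proof of Theorem \ref{lower}}

Since $Z$ is positive, we can tilt its law by $e^{-\theta Z}$ without any truncation. The difficulty is to control the tilted law uniformly in $\theta$ and $s$. We do so in Lemma \ref{L31}, using a theorem of Thorin. Lemma \ref{L32} is a tool for evaluating the resulting Gaussian integrals, and Lemmata \ref{L33}--\ref{L35} compute $H$ in three regimes.

Thorin \cite{Tho} (see also \cite{Bon}) proved that every lognormal law is a generalized gamma convolution. As the support starts at $0$, this means that its Laplace transform is $\exp(-\int\log(1+\zeta/v)\,U_0(dv))$ for $\operatorname{Re}\zeta\ge0$, with a nonnegative measure $U_0$ on $(0,\infty)$. Applying this to $e^{sX}$ and setting $U:=nU_0$, we get
\begin{equation}\label{thorin}
\E e^{-\zeta Z}=\exp\Big(-\int\log(1+\zeta/v)\,U(dv)\Big).
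\end{equation}
Let $z=-\Lambda'(\theta)$ and $q=q(v):=\theta/(v+\theta)\in(0,1)$. Then $\theta z=\int q\,dU$, and
\[
B^2=\int q^2\,dU,\qquad H=\int\big(-\log(1-q)-q\big)\,dU,\qquad\Delta:=\theta(\E Z-z)=\int\frac{q^2}{1-q}\,dU .
\]
In particular, $B$ is continuous and increasing in $\theta$. Comparing power series in $q$ shows that
\begin{equation}\label{sandwich}
B^2\le2H\le\Delta .
\end{equation}

\begin{lemma}\label{L31}
There is an absolute constant $C_0$ such that, whenever $B^2\ge8$,
\[
\big|\sqrt{2\pi}\,Be^HP(Z\le z)-1\big|\le C_0B^{-2}.
\]
\end{lemma}

\begin{proof}
Let $dQ=e^{-\theta Z-\Lambda(\theta)}dP$ and $V:=\theta(Z-z)$. Then $e^HP(Z\le z)=\E_Q[e^V;V\le0]$. This is the value at $0$ of the $Q$-density of $V+G$, where $G$ is an independent standard exponential variable. By \eqref{thorin}, $V+G$ has characteristic function $e^{-A(y)+i\omega(y)}$, where
\begin{align*}
A(y)&=\tfrac12\log(1+y^2)+\tfrac12\int\log(1+y^2q^2)\,dU,\\
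\omega(y)&=\arctan y+\int\big(\arctan(yq)-yq\big)\,dU .
\end{align*}
As $0<q<1$, we have
\[
|A(y)-B^2y^2/2|\le y^2/2+B^2y^4/4,\qquad|\omega(y)|\le|y|+B^2|y|^3/3 .
\]
By concavity, $\log(1+y^2q^2)\ge q^2\log(1+y^2)$. Hence, for $B^2\ge8$,
\[
\min\{A(y),B^2y^2/2\}\ge\tfrac12B^2\log(1+y^2)\ge4\log(1+B^2y^2/8).
\]
Fourier inversion now gives, with absolute constants $C,C'$,
\begin{align*}
\Big|e^HP(Z\le z)-\frac1{\sqrt{2\pi}B}\Big|&\le\frac1{2\pi}\int_\R\big|e^{-A(y)}\cos\omega(y)-e^{-B^2y^2/2}\big|\,dy\\
&\le C\int_\R\frac{y^2+B^2y^4+B^4y^6}{(1+B^2y^2/8)^4}\,dy=\frac{C'}{B^3}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{L32}
Let $\mu\in\R$ and $g_\mu(y):=\int_0^ye^{\mu v}dv$. Let $D$ be a random variable, not depending on $N$, whose moment generating function is finite on an open interval containing $0$ and $\mu$. Let $r=r_N\in\R$.
\begin{enumerate}[(a)]
\item If $-r/s\to\mu$, then $\E\Phi(r+D/s)=\Phi(r)+s^{-1}\varphi(r)\big(\E g_\mu(D)+o(1)\big)$.
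\item If $\max\{-r,0\}/s\to\mu$, then $\E\Phi(r+D/s)\sim\Phi(r)\,\E e^{\mu D}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\Phi(r+D/s)-\Phi(r)=\frac{\varphi(r)}s\int_0^De^{-rv/s-v^2/(2s^2)}\,dv .
\]
The integral is bounded in modulus by $|D|(1+e^{-rD/s})$, so (a) follows by dominated convergence. Part (b) is trivial if $r\to\infty$. If $r$ is bounded above, then $-r/s\to\mu$, and $\varphi(r)/(s\Phi(r))\to\mu$ by \eqref{mills}. Now use (a) and $1+\mu g_\mu(D)=e^{\mu D}$.
\end{proof}

From now on we write $\theta=e^{-su}$ and
\[
Y:=e^{s(X-u)},\qquad L:=\E e^{-Y},\qquad R(w):=\frac{\Phi(w-s)}{\Phi(w)}=\frac{\E[e^{sX}\mid X\le w]}{\E e^{sX}} .
\]
The function $R$ increases strictly from $0$ to $1$. Thus, for fixed $N$, both $z$ and $w$ are increasing functions of $u$. By definition,
\begin{equation}\label{inY}
R(w)=\frac{\E[Ye^{-Y}]}{L\,\E Y},\qquad\frac Hn=-\log L-\frac{\E[Ye^{-Y}]}L,\qquad\frac{B^2}n=\frac{\E[Y^2e^{-Y}]}L-\Big(\frac{\E[Ye^{-Y}]}L\Big)^2 .
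\end{equation}
If $G>0$ is independent of $X$, then \eqref{square} gives
\begin{equation}\label{mix}
\E[Y^j;Y\le G]=\E Y^j\;\E\Phi\Big(u-js+\frac{\log G}s\Big).
\end{equation}
We use this with a standard exponential variable $G_0$, for which $P(G_0\ge y)=e^{-y}$ and $\E G_0^\mu=\Gamma(1+\mu)$, $\mu>-1$. We also use $G_j:=G_0/V_j$ for $j\ge1$, where $V_j$ is independent of $G_0$ and has density $j(1-v)^{j-1}$ on $(0,1)$. Then $\E G_j^\mu<\infty$ for $|\mu|<1$, and Taylor's formula reads
\begin{equation}\label{taylor}
\rho_j(y):=(-1)^j\Big(e^{-y}-\sum_{i=0}^{j-1}\frac{(-y)^i}{i!}\Big)=\frac{y^j}{j!}P(G_j\ge y).
\end{equation}

\begin{lemma}\label{L33}
If $u\to\infty$ and $u/s\to a\in[0,2)$, then
\[
H\sim\Gamma(2-a)\,n\bP(u),\qquad B^2=(a+o(1))H,\qquad w=u+\frac{\log K(a)+o(1)}s .
\]
\end{lemma}

\begin{proof}
Let $\delta:=1-L$. Clearly $\E[Ye^{-Y}]\le\delta$ and $\bP(u)\le C\delta$. We claim that
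\begin{equation}\label{small}
\frac{\delta^2}{\bP(u)}\to0,\qquad\frac{\delta\,s\,\Phi(u-s)}{\varphi(u-s)}\to0 .
\end{equation}
If $a<1$, then $\delta=\E\Phi(-u-s^{-1}\log G_0)\sim\Gamma(1-a)\bP(u)$ by Lemma \ref{L32}(b), while $s\Phi(u-s)/\varphi(u-s)$ is bounded. If $1\le a<2$, we use $\delta\le\E Y$. Both quotients are then at most $\exp(s^2(1-2a+a^2/2+o(1)))$, which tends to $0$. This proves \eqref{small}.

Let $G'$ have density $ye^{-y}$ on $(0,\infty)$, so that $\E (G')^{-a}=\Gamma(2-a)$. By \eqref{inY}, \eqref{small} and Lemma \ref{L32}(b),
\[
\frac Hn=\E[1-(1+Y)e^{-Y}]+O(\delta^2)=\E\Phi\Big(-u-\frac{\log G'}s\Big)+O(\delta^2)\sim\Gamma(2-a)\bP(u).
\]
Similarly, \eqref{mix} and Lemma \ref{L32}(b) with $\mu=2-a$ give
\[
\E[Y^2e^{-Y}]\sim\Gamma(3-a)\frac{\varphi(u)\Phi(u-2s)}{\varphi(u-2s)}\sim\Gamma(2-a)\frac{\varphi(u)}s=(a+o(1))\,\Gamma(2-a)\bP(u).
\]
Together with \eqref{inY} and \eqref{small}, this proves the claim on $B^2$.

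Finally, apply Lemma \ref{L32}(a) with $r=u-s$ and $\mu=1-a$, first to $D=\log G_0$ and then to a constant $D=d$. By \eqref{small}, the denominators $L$ and $\Phi(u+d/s)=1-O(\delta)$ affect only the error terms, and we obtain
\begin{align*}
R(w)&=\Phi(u-s)+s^{-1}\varphi(u-s)\big(\E g_{1-a}(\log G_0)+o(1)\big),\\
R(u+d/s)&=\Phi(u-s)+s^{-1}\varphi(u-s)\big(g_{1-a}(d)+o(1)\big).
\end{align*}
The definition of $K$ says that $\E g_{1-a}(\log G_0)=g_{1-a}(\log K(a))$. Since $R$ and $g_{1-a}$ are strictly increasing, $s(w-u)\to\log K(a)$.
\end{proof}

\begin{lemma}\label{L34}
If $\liminf u/s\ge2$, then
\[
B^2\sim2H\sim\Delta\sim n\,\E Y^2\,\Phi(u-2s)\qquad\text{and}\qquad\Phi(w-2s)\sim\Phi(u-2s).
\]
\end{lemma}

\begin{proof}
Let $r:=u-2s$. Since $L\le1$ and $\E[Ye^{-Y}]/L=\theta z/n\le\E Y$, we have
\[
\frac\Delta n\le\E[Y(1-e^{-Y})]=\E[Y^2;Y\le G_1],\qquad\frac{B^2}n\ge\E[Y^2;Y\le G_0]-(\E Y)^2 .
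\]
By \eqref{mix} and Lemma \ref{L32}(b) with $\mu=0$, both truncated moments are equivalent to $\E Y^2\,\Phi(r)$. Moreover, $(\E Y)^2=e^{-s^2}\E Y^2$ and $\Phi(r)=e^{-o(s^2)}$. The first assertion therefore follows from \eqref{sandwich}.

Lemma \ref{L33} and monotonicity show that $\liminf w/s\ge2$. Hence
\[
\bP(w-s)\sim1-R(w)=\frac\Delta{n\E Y}\sim\varphi(u-s)\frac{\Phi(r)}{\varphi(r)} .
\]
Suppose that $r$ is bounded above. Then $r=o(s)$, and
\[
\frac{\bP(w-s)}{\bP(u-s)}\asymp h:=\frac s{1+|r|}\to\infty .
\]
By \eqref{mills}, $|w-u|\le Cs^{-1}\log h$. Thus $(1+|r|)|w-u|\le Ch^{-1}\log h\to0$, and \eqref{mills} gives $\Phi(w-2s)\sim\Phi(r)$. If $r\to\infty$, we apply this conclusion to $2s+r_0$ in place of $u$, with $r_0$ fixed and arbitrarily large. By monotonicity, $\Phi(w-2s)\to1$.
\end{proof}

\begin{lemma}\label{L35}
If $w$ is bounded above, then $H\sim n|\log\Phi(w)|$. Moreover, with $\delta:=(1+|w|)/\sqrt s$,
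\begin{equation}\label{zw}
e^{s(w-\delta)}\le z/n\le e^{sw}.
\end{equation}
\end{lemma}

\begin{proof}
We have $z/n=\E[e^{sX}\mid X\le w]\le e^{sw}$. The function $\varphi/\Phi$ is bounded away from $0$ on every left half-line, so $P(X>w-1/s\mid X\le w)\ge1/(Cs)$. Hence $z/n\ge e^{sw-1}/(Cs)$, and \eqref{zw} follows because $s\delta\ge\sqrt s$.

Since $|\log\Phi(w)|\asymp1+w^2$, \eqref{mills} shows that $\log\Phi(w+y)\sim\log\Phi(w)$ uniformly in $|y|\le2\delta$. By Markov's inequality and \eqref{zw},
\[
e^{-H}\ge P(Z\le z)\ge\Phi(w-\delta)^n,
\]
which gives the upper bound on $H$. For the lower bound, take $\theta'=e^{-s(w+\delta)}$ in the supremum defining $H$:
\[
H/n\ge-\log\big(\Phi(w+2\delta)+\exp(-e^{s\delta})\big)-e^{-s\delta}.
\]
As $e^{s\delta}\ge s(1+|w|)^2/2$, we have $\exp(-e^{s\delta})=o(\Phi(w))$. So the right side equals $|\log\Phi(w+2\delta)|+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
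We first check that $P(W\le-t)\to0$ when $t\to\infty$. This event equals $\{Z\le z\}$ for $z=me^{-\eps t}\in(0,\E Z)$, and also $\{S\le-(1-e^{-\eps t})/\eps\}$. If $\eps\to0$, the claim follows from Lemma \ref{L21} and $S\ge S'$. If $\eps$ is bounded away from $0$, then $\alpha<2$ and $z/b\to0$. In this case $P(Z\le z)\le P(M\le z/b)\le e^{-T(z/b)}\to0$, by \eqref{T3} and the monotonicity of $T$.

Now let $z$ be any sequence as in the theorem.

Ad (i): By Lemma \ref{L31}, we need only show that $B\to\infty$. Suppose that $B\le B_0$ along a subsequence, where we may assume $B_0^2\ge\max\{8,2C_0\}$. Fix $0<a_0<\min\{\alpha,2\}$. By Lemma \ref{L33}, the value of $B$ at the parameter $a_0s$ tends to infinity. Since $B$ is continuous and decreasing in $u$, there is $u'\in[a_0s,u]$ at which it equals $B_0$. Let $z'\le z$ be the corresponding level. Lemmata \ref{L33} and \ref{L34} show that $H(z')$ is bounded. Lemma \ref{L31} gives
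\[
P(Z\le z)\ge P(Z\le z')\ge\frac{e^{-H(z')}}{2\sqrt{2\pi}B_0},
\]
which contradicts $P(Z\le z)\to0$.

Ad (ii): By (i) and \eqref{sandwich}, $-\log P(Z\le z)\sim H$. If $w$ is bounded above, then $a\le0$ and Lemma \ref{L35} applies.

Suppose that $w\to\infty$ and $a<2$. Lemma \ref{L33}, applied to $w\pm1$ in place of $u$, shows by monotonicity that $|u-w|\le1$. So the lemma applies to $u$ itself. It gives $\bP(u)\sim K(a)^a\bP(w)$, and hence
\[
H\sim\Gamma(2-a)K(a)^a\,n\bP(w)\sim K(a)\,n|\log\Phi(w)| .
\]

If $a\ge2$, then Lemma \ref{L33}, applied to $a's$ for each $a'\in(0,2)$, shows that $\liminf u/s\ge2$. Lemma \ref{L34} then yields
\[
H\sim\frac{\Delta^2}{2n\,\E Y^2\,\Phi(u-2s)}\sim\frac{(\E Z-z)^2}{2ne^{2s^2}\Phi(w-2s)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{range} and of the corollaries}

For the upper tail we compare the two terms in Theorem \ref{upper}. For the lower tail we compute $H$ up to the critical scale, and then pass to all larger scales by convexity. Ehrhard's inequality \cite{Ehr} states that, for the standard Gaussian measure $\mathsf G$ on $\R^n$, nonempty convex sets $A_0,A_1$ and $0<\vartheta<1$,
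\[
\Phi^{-1}\big(\mathsf G((1-\vartheta)A_0+\vartheta A_1)\big)\ge(1-\vartheta)\Phi^{-1}(\mathsf G(A_0))+\vartheta\,\Phi^{-1}(\mathsf G(A_1)).
\]
As $W$ is a convex function of $(X_1,\dots,X_n)$, applying this to its sublevel sets shows that
\begin{equation}\label{ehr}
\psi(t):=-\Phi^{-1}\big(P(W\le-t)\big)\quad\text{is convex in }t.
\end{equation}
This use of Ehrhard's inequality for lower tails follows Paouris and Valettas \cite{PaoVal}.

\begin{proof}[Proof of Theorem \ref{range}]
Ad (i): By Theorem \ref{upper}, the equivalence holds if and only if $J(t)=o(\bP(t/\vs))$. In view of \eqref{far}, we may assume $t\le N^2$. Then $J(t)\asymp e^{-\gamma_N}t^{-p}$ by \eqref{T3}, so the condition becomes $g(t^2)\to-\infty$, where
\[
g(v):=\frac v{2\vs^2}-\frac{p-1}2\log v-\gamma_N,\qquad p=1+\frac{\log 2}{2\beta^2}.
\]
Now $g(\bar t^{\,2})=O(1)$, and $g'(v)\to1/(2\vs^2)$ as $v\to\infty$. This proves (i).

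Ad (ii): Let $z=e^{-\eps t}\E Z$, and put
\[
x:=\frac{\E Z-z}b=\frac{1-e^{-\eps t}}\eps,\qquad\lambda:=\theta b .
\]
Then $\Delta=\lambda x$, $n\E Y^2=\lambda^2$ and $u=c-s^{-1}\log\lambda=2s-s^{-1}\log(\lambda/t^*)$. Whenever Lemma \ref{L34} applies, it states that
\begin{equation}\label{xl}
x\sim\lambda\Phi(u-2s),\qquad B^2\sim2H\sim\lambda x .
\end{equation}
Let $y<\infty$. Then $\eps t=e^{-s^2/2}t/t^*\to0$, so $x\sim t$. For fixed $d>0$, \eqref{xl} shows that the tilt $\lambda'=dt$ corresponds to a value $x'\sim d\,\bP(y)\,t$. Since $x$ increases with $\lambda$, we conclude that
\begin{equation}\label{lt}
\lambda\sim t/\bP(y),\qquad B^2\sim2H\sim t^2/\bP(y).
\end{equation}
The claim follows from Theorem \ref{lower}.

If $y=\infty$, fix $y'>0$ and put $t':=t^*e^{y's}$. The case just proved gives $\psi(jt')\sim jt'\,\bP(y')^{-1/2}$ for $j=1,2$. Since eventually $t\ge2t'$, \eqref{ehr} implies $\liminf\psi(t)/t\ge\bP(y')^{-1/2}$. Now let $y'\to\infty$.

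Ad (iii): Let $\nu:=\min\{\alpha,3\}$. We show that there is $\kappa=\kappa(\beta)>0$ such that
\begin{equation}\label{window}
\frac{P(W\le-t)}{\bP(t/\vs_N)}\to e^{-\kappa d^\nu}\qquad\text{if }t\to\infty\text{ and }t/\tau\to d\in[0,\infty).
\end{equation}
For such $t$, \eqref{lt} holds with $y=-\infty$ if $\alpha>2$, and with $y=0$ if $\alpha=2$. Thus $\lambda\sim t/\vs^2$ and $B\sim t/\vs$. We have $\eps\tau^3=e^{-s^2}$ for $\alpha\ge3$, and $\eps\tau^3=\exp(s^2((\alpha-3)^2/2-1+o(1)))$ for $2\le\alpha<3$. Hence $\eps t^3\to0$, and so $x^2=t^2+o(1)$. By Theorem \ref{lower}(i), it remains to prove that $H-x^2/(2\vs_N^2)\to\kappa d^\nu$.

Put $\Psi(\lambda'):=\vs_N^2\lambda'^2/2-\log\E e^{-\lambda'S}$. Then
\[
H-\frac{x^2}{2\vs_N^2}=\sup_{\lambda'\ge0}\Big(\Psi(\lambda')-\frac{\vs_N^2}2\big(\lambda'-x/\vs_N^2\big)^2\Big).
\]
The supremum is attained at $\lambda$, so it lies between $\Psi(x/\vs_N^2)$ and $\Psi(\lambda)$. It therefore suffices to show that $\Psi(\lambda)\to\kappa d^\nu$ for \emph{every} sequence $\lambda\sim t/\vs^2$.

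Let $u$, $Y$ and $L$ belong to such a sequence. Then $\E Y\to0$ and $0\le\E Y-(1-L)=\E\rho_2(Y)\le\E Y^2/2$. Expanding the logarithm gives
\[
\E Y+\log L=\E\rho_2(Y)-\tfrac12(\E Y)^2+O(\E Y\,\E Y^2).
\]
Since $n\,\E Y\,\E Y^2=\lambda^3\eps e^{-s^2}\to0$, we obtain
\begin{equation}\label{cgf}
\log\E e^{-\lambda S}=n(\E Y+\log L)=n\E\rho_2(Y)-\tfrac12\lambda^2e^{-s^2}+o(1).
\end{equation}

Let $\alpha=2$. Then $u-2s=-s^{-1}\log\lambda\to0$ and $\lambda\to\infty$. By \eqref{mix}, \eqref{taylor} and Lemma \ref{L32}(a),
\[
n\E\rho_2(Y)=\frac{\lambda^2}2\Big(\Phi\Big(-\frac{\log\lambda}s\Big)+O(1/s)\Big)=\frac{\lambda^2}4-(1+o(1))\frac{\lambda^2\log\lambda}{2\sqrt{2\pi}\,s}.
\]
As $\lambda\sim2t$, we get $\Psi(\lambda)\to d^2/(2\sqrt{2\pi}\beta)$.

Let $\alpha>2$. Since $\rho_2(v)=v^2/2-\rho_3(v)$, \eqref{cgf} gives $\Psi(\lambda)=n\E\rho_3(Y)+o(1)$, where
\[
n\E\rho_3(Y)=\frac n6\,\E Y^3\;\E\Phi\Big(u-3s+\frac{\log G_3}s\Big).
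\]
This expression is nonnegative and increasing in $\lambda$, so we may assume $d>0$. If $\alpha\ge3$, then $n\E Y^3=(\lambda/\tau)^3\to d^3$ and $u-3s=s(\alpha^2-9)/6+o(1)$. Hence the limit is $d^3/6$ for $\alpha>3$ and $d^3/12$ for $\alpha=3$. If $2<\alpha<3$, then
\[
u=\alpha s-\frac1s\Big(\frac{\log N}{2\alpha}+\log d+o(1)\Big),\qquad n\varphi(u)\sim d^\alpha\sqrt{N/(2\pi)} .
\]
Lemma \ref{L32}(b) with $\mu=3-\alpha$, together with \eqref{square}, gives
\[
n\E\rho_3(Y)\sim\frac{\E G_3^{3-\alpha}}{6}\,\frac{n\varphi(u)}{(3-\alpha)s}\to\frac{\E G_3^{3-\alpha}}{6(3-\alpha)\sqrt{2\pi}\beta}\,d^\alpha .
\]
This proves \eqref{window}, and with it the sufficiency of $t=o(\tau)$.

For the necessity, suppose that $t\ge d\tau$ along a subsequence, for some $d>0$. The function $\chi(v):=\psi(v)-v/\vs_N$ is convex by \eqref{ehr}. By \eqref{window} and \eqref{mills}, $\chi(d'\tau)\sim\kappa\vs(d')^{\nu-1}/\tau$ for each fixed $d'>0$. Thus $\chi(d\tau)>\chi(d\tau/2)$, and convexity yields $\chi(t)\ge\chi(d\tau)>0$. By \eqref{mills},
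\[
\frac{P(W\le-t)}{\bP(t/\vs_N)}=\frac{\bP(t/\vs_N+\chi(t))}{\bP(t/\vs_N)}\le e^{-t\chi(t)/\vs_N}\le e^{-\kappa d^\nu+o(1)},
\]
so the ratio does not tend to $1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{MDP}]
Let $v_N$ be the asserted speed. We first show that, for each fixed $x>0$,
\begin{equation}\label{tails}
v_N^{-1}\log P(W>xt)\to-I(x),\qquad v_N^{-1}\log P(W\le-xt)\to-I(-x).
\end{equation}
In case (i), $t=O(\sqrt N)$, so $-\log J(xt)=\gamma_N+O(\log t)$ by \eqref{T3}. Then \eqref{tails} follows from Theorems \ref{upper} and \ref{range}(ii).

In case (ii), recall that $J=T\circ\xi$. We have $\log\xi(xt)\le\log(xt)+\eps xt=O(N)$, so the quantity $k$ in \eqref{T1} is bounded. By \eqref{T1} and \eqref{T2},
\[
\gamma_N+2\log t-C\le v_N\le\gamma_N+C(\log t+\eps t).
\]
Thus $v_N=o(t^2)$. Also $1+\eps t=o(v_N)$, because $\eps t\ge1$ forces $\log t\ge N/C$. Since
\begin{equation}\label{xi}
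1\le t\xi'(t)/\xi(t)\le1+\eps t,
\end{equation}
\eqref{T1} gives $-\log J(xt)=v_N+O(1+\eps t)\sim v_N$. The first limit in \eqref{tails} now follows from Theorem \ref{upper}. The second follows from Theorem \ref{range}(ii), which implies $\limsup t^{-2}\log P(W\le-xt)\le-x^2/2$.

In both cases $I$ is monotone on each half-line and continuous away from $0$. So \eqref{tails} yields the upper bound for closed sets. It also yields the lower bound for neighbourhoods of $0$. The same is true for negative points, as $I$ is strictly monotone or infinite there. Finally, let $0<x_1<x_2$. By \eqref{mills} and $c\ge2s$, the function $y^2T(y)$ decreases on $[1,\infty)$. Hence \eqref{xi} and Theorem \ref{upper} give
\[
\limsup_{N\to\infty}\frac{P(W>x_2t)}{P(W>x_1t)}\le\Big(\frac{x_1}{x_2}\Big)^2<1 .
\]
Thus $P(x_1<W/t\le x_2)\asymp P(W>x_1t)$, which gives the lower bound at positive points.
\end{proof}

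\begin{proof}[Proof of Corollary \ref{LLD}]
By Theorem \ref{LLN}, Theorem \ref{lower} applies to $z=e^{Nf}$. Let $f>\log2$. Then $z/\E Z=e^{-(1-a)^2s^2/2}$. For $y=O(\log s)$, \eqref{mills} gives
\[
R\Big(as+\frac ys\Big)\sim\frac{e^{-(1-a)^2s^2/2+(1-a)y}}{\sqrt{2\pi}(1-a)s},\qquad\bP\Big(as+\frac ys\Big)\sim\frac{e^{-a^2s^2/2-ay}}{\sqrt{2\pi}\,as}.
\]
By monotonicity of $R$, we have $w=as+y/s$ with $e^{(1-a)y}\sim\sqrt{2\pi}(1-a)s$. Therefore
\[
K(a)\,n|\log\Phi(w)|\sim\frac{1-a}a\,K(a)e^{-y}\,ne^{-a^2s^2/2},\qquad K(a)e^{-y}\sim\Big(\frac{\Gamma(1-a)}{\sqrt{2\pi}\,s}\Big)^{1/(1-a)},
\]
as asserted.

If $f\le\log2$, then $z/n\le1<\E[e^{sX}\mid X\le1]$, so $w\le1$. By \eqref{zw}, $w\to0$ if $f=\log2$, and $w\sim\sqrt N(f-\log2)/\beta$ if $f<\log2$. Inserting this into $n|\log\Phi(w)|$ completes the proof.
\end{proof}

\begin{remark}
Lemma \ref{L31} holds for all $N$ and $\beta$ with one constant. Our asymptotic statements, in contrast, are for fixed $\beta$, and we do not treat temperatures that approach $\beta_c/3$, $\beta_c/2$ or $\beta_c$ as $N\to\infty$. Outside the range covered by \eqref{window}, we have evaluated $H_N$ only to leading order. To obtain the probability itself from Theorem \ref{lower}(i) there, one has to keep the one-dimensional integrals in \eqref{inY}.
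\end{remark}

\end{document}
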